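\documentclass[sigconf,nonacm]{acmart}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Gini}{Gini}
\newcommand{\eps}{\varepsilon}

\title[Only Expected Utility Is Tractable]{Correlated Equilibria in Risk-Sensitive Multi-Agent Reinforcement Learning: Only Expected Utility Is Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Risk-neutral agents can learn a correlated equilibrium of any finite game, in a distributed way and from polynomially many samples. Much of the theory of general-sum multi-agent reinforcement learning (MARL) rests on this fact. In this work, we show that it characterizes expected utility. For every continuous and monotone preference that violates the independence axiom, computing a correlated equilibrium is PPAD-hard, and learning one among $N$ agents requires $2^{\Omega(N)}$ samples and $2^{\Omega(N)}$ bits of communication. These bounds hold at constant accuracy with a constant number of actions. They cover conditional value at risk, and cumulative prospect theory (CPT) with any non-linear probability weighting. For the conventional CPT weights, PPAD-hardness holds already in bimatrix games, at inverse-polynomial accuracy. We then show that the obstacle is the requirement that agents be told only their actions. With richer signals, a distributed actor-critic algorithm learns Markov perfect equilibria under nested CPT in polynomial time, in aggregative Markov games and in all Markov games with boundedly many actions, without convexity or monotonicity conditions on the game.
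\end{abstract}

\keywords{Multi-Agent Reinforcement Learning, Correlated Equilibrium, Cumulative Prospect Theory, Aggregative Games, Sample Complexity, PPAD}

\begin{document}

\maketitle

\section{Introduction}

Nash equilibria of general-sum games are hard to compute and hard to learn \cite{dgp,cdt,br}. The theory of multi-agent reinforcement learning (MARL) therefore usually aims at a correlated equilibrium (CE) \cite{aumann} or at its coarse relaxation. For risk-neutral agents, this change of target removes the need for structural assumptions. A CE solves a linear program and can be computed in polynomial time in network games \cite{pr}. Independent learners reach one \cite{bm}, and in Markov games they do so without an exponential dependence on the number of agents, the so-called curse of multiagency \cite{vlearning,dgz}.

Human agents do not maximize expected utility, and cumulative prospect theory (CPT) \cite{tk} is the standard model of their behavior under risk. Ghaemi et al.~\cite{ghaemi} asked how CPT agents can learn an equilibrium in a distributed way, and proposed an actor-critic algorithm for network aggregative Markov games (NAMGs). Their convergence theorem assumes convex value functions with a strongly monotone pseudo-gradient, conditions which they note are difficult to check. It is natural to hope that such conditions can be dropped by moving to correlated equilibria, as in the risk-neutral theory. We determine exactly for which preferences this is possible.

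\paragraph{\textbf{Equilibrium Background.}}
In a CE, a mediator privately recommends an action to each agent, and obeying is optimal given the recommendation. The definition makes sense for any preference over lotteries. Keskin \cite{keskin} introduced it for CPT and proved existence. Under expected utility, the mediator gains nothing by sending more than an action, a fact known as the revelation principle. Phade and Anantharam \cite{pa-learning} showed that this principle fails under CPT, and called the equilibria with arbitrary signals \emph{mediated}. To our knowledge, the computational complexity and the sample complexity of Keskin's CE have remained unknown.

\paragraph{\textbf{Contributions.}}
Our main result is a dichotomy over all continuous and monotone preferences (Theorem~\ref{theo:dichotomy}). If the preference is expected utility, then a CE can be learned efficiently. In every other case, finding a CE is PPAD-hard in network aggregative games of bounded degree, and in general games it needs exponentially many samples and exponential communication. The last two bounds are unconditional. The theorem assumes no smoothness, convexity, or functional form. For smooth preferences, the same lower bounds hold for coarse equilibria that are evaluated before play (Proposition~\ref{prop:coarse}). For the conventional CPT weights, we prove PPAD-hardness with two agents and deterministic payoffs (Theorem~\ref{theo:two}). As a complement, we give a distributed polynomial-time algorithm for mediated equilibria of Markov games (Theorem~\ref{theo:learn}). It applies to the hard CPT games above, so the failure of the revelation principle has an exponential cost.

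\begin{remark}{(\emph{Application})}
Consider a platform that coordinates human users, such as a routing or trading service. By our results, loss aversion and curved utilities cause no computational difficulty, while any distortion of probabilities does. A platform that only recommends actions then faces a problem that is intractable in the worst case. A platform that also sends each user a forecast supporting its recommendation can use the algorithm of Section~\ref{sec:ac}.
\end{remark}

\section{Related Works}

One line of work studies equilibria without the independence axiom. Crawford \cite{crawford} showed that Nash equilibria may fail to exist when agents evaluate their own randomization non-linearly, and introduced equilibrium in beliefs. Deciding the existence of a Nash equilibrium is NP-hard for several risk valuations \cite{fp,mm}. Correlation restores existence \cite{bks,keskin}, so those hardness results do not apply to it. The set of CPT correlated equilibria can be non-convex and even disconnected \cite{keskin,pa-geometry}. Fictitious play without expected utility is analyzed for two-action games in \cite{lmz}.

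A second line develops algorithms. Nested CPT objectives are treated in \cite{lin,ghaemi}, and the estimation of CPT values in \cite{jie}. Risk-averse quantal response equilibria are tractable when risk aversion and bounded rationality are strong enough \cite{mps,zm}. Decentralized learning of coarse equilibria in risk-neutral aggregative Markov games is studied in \cite{hmc}. The results closest to ours are the following:

\begin{itemize}
\item Phade and Anantharam \cite{pa-learning} proved that calibrated learning converges asymptotically to the mediated CPT equilibria. They also gave a game in which a CPT agent has no no-regret strategy. That example does not rule out efficient computation, or efficient learning by agents who all follow one protocol.
\item Anagnostides et al.~\cite{fixedsets} proved that CE is PPAD-hard in concave games on $[0,1]^d$ and needs $2^{\Omega(d/\log d)}$ queries, at inverse-polynomial accuracy and under a support bound. The difficulty there comes from large strategy sets. In Theorem~\ref{theo:dichotomy}, the action sets and the accuracy are constant, and the support is unrestricted.
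\item CE also becomes PPAD-hard if its definition is changed, by coupling the agents' constraints \cite{bccf} or by requiring constant conditional expectations \cite{nfc}. We keep the definition and vary only the preference.
\end{itemize}

Our reductions borrow the squared-loss imitation game (see \cite{rw,br}) and the simulation of a network by two agents who play matching pennies \cite{dgp,cdt}. Proposition~\ref{prop:coarse} uses the local utilities of Machina \cite{machina}. The new ingredient is the audited forecast of Section~\ref{sec:audit}. One of our two actor rules is the response-based approachability of Bernstein and Shimkin \cite{bs}, which was applied to swap regret in \cite{rba}. The other takes a fixed point over a grid, in the spirit of deterministic calibration \cite{kf}.

\begin{remark}{(\emph{Motivation})}
A non-convex equilibrium set does not by itself make it hard to find one equilibrium. Risk-neutral learners succeed because the time average of their play is an approximate equilibrium even when the play cycles. A lower bound must exclude all such averages. We do this with a constant-size group of agents whose output, in every CE, is nearly deterministic and close to the expectation of its input.
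\end{remark}

\section{Preliminaries}

\subsection{Cumulative Prospect Theory}
A lottery is the law $\nu$ of a real reward $X$. An agent ranks lotteries by a functional $\rho$, and we also write $\rho(X)$ for $\rho(\nu)$. The CPT functional is
\begin{equation}\label{eq:cpt}
\begin{split}
\rho(X)={}&\int_0^\infty w^+\big(\prob(u^+(X_+)>x)\big)\,dx\\
&-\int_0^\infty w^-\big(\prob(u^-(X_-)>x)\big)\,dx .
\end{split}
\end{equation}
Here $X_\pm=\max(\pm X,0)$, the weights $w^\pm$ are increasing bijections of $[0,1]$, and the utilities $u^\pm$ are continuous, strictly increasing, and zero at zero. The conventional choices are power utilities with exponents below one, and the weights of Tversky and Kahneman \cite{tk} or of Prelec \cite{prelec},
\[
w(p)=\frac{p^\zeta}{(p^\zeta+(1-p)^\zeta)^{1/\zeta}},\qquad w(p)=e^{-(-\ln p)^\zeta}.
\]
We write $\Delta(\cdot)$ for a probability simplex, $\delta_x$ for a point mass, $\TV$ for total variation distance, and $W_1$ for Wasserstein distance.

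\subsection{Network Aggregative Markov Games}
A Markov game has $N$ agents, a finite state space $S$, at most $A$ actions per agent, a horizon $H$, and a discount factor $\gamma\in[0,1)$. A state $s$ and a joint action $a$ determine the joint law of the next state $s'$ and of the rewards $R^i\in[-R_{\max},R_{\max}]$. A \emph{sample} is one draw from this law at a pair $(s,a)$ chosen by the learner.

In an NAMG, the reward of agent $i$ depends on the other agents only through an aggregate $\sigma^i=\sum_{j\ne i}\omega_{ij}a^j$. Any game in which each agent has at most $k$ actions and is affected by at most $k$ neighbors has this form: number the actions $0,\dots,k-1$ and give the neighbors the weights $1,k,k^2,\dots$. Finitely supported random rewards with rational probabilities can be written as deterministic functions of a uniformly random next state, which is the format of \cite{ghaemi}.

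\subsection{Risk-Sensitive Objective and Equilibria}
In a \emph{stage game}, agent $i$ receives a lottery $L_i(a)$ at the joint action $a$. For a belief $q$ about $a^{-i}$, let $L_i(b,q)=\sum q(a^{-i})L_i(b,a^{-i})$. Let $\mu$ be a law of $a$, and let $q^i$ be the conditional law of $a^{-i}$ given $a^i$. The \emph{regret} of agent $i$ is
\begin{equation}\label{eq:regret}
\E_\mu\Big[\max_b\rho_i\big(L_i(b,q^i)\big)-\rho_i\big(L_i(a^i,q^i)\big)\Big].
\end{equation}
The law $\mu$ is an \emph{$\eps$-CE} if every regret is at most $\eps$. For $\eps=0$ and CPT, this is the definition of \cite{keskin}. Because \eqref{eq:regret} is an average, our lower bounds also apply if every single recommendation must be $\eps$-optimal. For continuous $\rho_i$, Kakutani's theorem applied to mixtures of best replies gives an exact CE of product form.

In a \emph{mediated $\eps$-CE} \cite{pa-learning}, each agent receives a private signal that determines its action, and $q^i$ in \eqref{eq:regret} is conditioned on that signal. In a \emph{coarse $\eps$-CE}, the agent decides before any recommendation:
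\[
\rho_i\big(\E_\mu L_i(a)\big)\ge\rho_i\big(\E_\mu L_i(b,a^{-i})\big)-\eps\quad\text{for all } i,b .
\]

In a Markov game, a policy $\pi$ specifies a joint law of signals at each step $h$ and state $s$. Its nested values \cite{lin,ghaemi} are $V^i_{H+1}=0$ and
\begin{equation}\label{eq:bellman}
V^i_h(s)=\rho_i\big(R^i+\gamma V^i_{h+1}(s')\big),\qquad a\sim\pi_h(\cdot|s).
\end{equation}
The stage game at $(h,s)$ takes $L_i(a)$ to be the law of the \emph{return} $R^i+\gamma V^i_{h+1}(s')$ given $(s,a)$. The policy is a \emph{Markov perfect} equilibrium of one of the three kinds if it is such an equilibrium in every stage game. All our lower bounds hold with $H=1$.

\subsection{Two Hard Fixed-Point Problems}

\begin{fact}[{\cite[Theorem 1.2]{gkp}}]\label{fact:cc}
Let $\|\cdot\|$ be the root mean square of the coordinates. There are constants $L$ and $\eps_1>0$ with the following property. Alice holds an $L$-Lipschitz map $f:[0,1]^n\to[0,1]^m$ and Bob holds an $L$-Lipschitz map $g:[0,1]^m\to[0,1]^n$, where $m=O(n)$. Finding $x$ with $\|g(f(x))-x\|\le\eps_1$ has randomized communication complexity $2^{\Omega(n)}$.
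\end{fact}

\begin{fact}[Pure-Circuit \cite{purecircuit}]\label{fact:pc}
The following problem is PPAD-complete. We are given nodes, each of which is the output of exactly one gate, and must assign values in $\{0,1,*\}$ that satisfy all gates. A NOR gate has two inputs. Its output is $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.
\end{fact}

We turn a circuit into a map $f:[0,1]^n\to[0,1]^n$. Let $r_t(x)$ be $0$ for $x\le t$, be $1$ for $x\ge t+0.1$, and be linear in between. For a NOR gate with inputs $j,k$ and output $l$, add a coordinate $o$ and set $f_o=(x_j+x_k)/2$ and $f_l=1-r_{0.2}(x_o)$. For a PURIFY gate with input $j$ and outputs $k,l$, set $f_k=r_{0.4}(x_j)$ and $f_l=r_{0.5}(x_j)$. Suppose that
\begin{equation}\label{eq:decode}
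\|x-f(x)\|_\infty\le0.1 .
\end{equation}
Read $[0,0.1]$ as $0$, read $[0.9,1]$ as $1$, and read the rest as $*$. This solves the circuit. Indeed, at a NOR gate, two zeros give $x_o\le0.2$ and a one gives $x_o\ge0.35$. At a PURIFY gate, either $f_k=1$ or $f_l=0$, and pure inputs are copied. Each coordinate of $f$ is a sum of at most two functions of single coordinates, whose Lipschitz constants add up to at most $10$.

\section{A Dichotomy for Correlated Equilibria}\label{sec:dichotomy}

In this section, all agents share one fixed functional $\rho$, and the rewards lie in a fixed finite set $\Omega$ of prizes.

\begin{assumption}\label{ass:mono}
The functional $\rho$ is continuous on $\Delta(\Omega)$. There are prizes $\top,\bot$ such that, with $e=\delta_\top-\delta_\bot$, the value $\rho(P+te)$ is strictly increasing in $t$ as long as $P+te\in\Delta(\Omega)$.
\end{assumption}

We say that $\rho$ is \emph{expected utility} if $\rho=\varphi\circ u$ with $u$ linear in the lottery and $\varphi$ continuous and strictly increasing. By the von Neumann--Morgenstern theorem, this is equivalent to the independence axiom. Entropic risk is an example.

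CPT with $w^+\neq\mathrm{id}$ satisfies Assumption~\ref{ass:mono} and is not expected utility. On prizes $0<y_1<y_2$, it equals $d_1w^+(p_1)+d_2w^+(p_2)$, where $p_j=\prob(X\ge y_j)$ and $d_j>0$. Suppose that this equals $\varphi(\alpha_1p_1+\alpha_2p_2)$. Then $\alpha_j>0$. The mixed difference with small steps $t/\alpha_1$ and $t/\alpha_2$ gives $\varphi(x+2t)-2\varphi(x+t)+\varphi(x)=0$. So $\varphi$ is affine, which forces $w^+=\mathrm{id}$. Using losses, the same argument applies to $w^-$.

A prize may itself be a fixed lottery, and this covers the lower-tail conditional value at risk at any level $\alpha\in(0,1)$. For small $t>0$ and $j=0,1,2$, let prize $j$ be $2t\delta_j+(\alpha-t)\delta_1+(1-\alpha-t)\delta_2$. A mixture with weights $x_j$ has $\alpha\rho=\alpha-2tx_0+t(2x_2-1)_+$. This increases strictly when weight moves from prize $0$ to prize $2$, and it has level lines with a corner.

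\begin{theorem}\label{theo:dichotomy}(\textbf{Dichotomy})
Let Assumption~\ref{ass:mono} hold.

If $\rho$ is expected utility, then for every fixed $\eps>0$, agents who observe only their own rewards can learn an $\eps$-CE of any stage game with $\mathrm{poly}(N,A)$ samples and time.

Otherwise, there are constants $\eps>0$ and $k$, depending only on $\rho$, such that the following hold for stage games with at most $k$ actions per agent.
\begin{enumerate}
\item[(i)] Computing the marginals of an $\eps$-CE is PPAD-hard, even in network aggregative games with at most $k$ neighbors per agent.
\item[(ii)] Suppose each agent initially knows only its own reward function. Any protocol after which, with probability $2/3$, each agent knows its marginal in a common $\eps$-CE must communicate $2^{\Omega(N)}$ bits in the worst case.
\item[(iii)] Any algorithm that outputs an $\eps$-CE with probability $2/3$ needs $2^{\Omega(N)}$ samples in the worst case, even if it is centralized and computationally unbounded.
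\end{enumerate}
\end{theorem}

There are at most $k^N$ joint actions, so (ii) and (iii) are tight up to the constant in the exponent. The proof uses two lemmas.

\subsection{A Normal Form for Violations of Independence}

\begin{lemma}\label{lem:window}
Suppose that $\rho$ satisfies Assumption~\ref{ass:mono} and is not expected utility. Then there are affine maps $L_0,L_1:[-1,1]^2\to\Delta(\Omega)$ such that
\begin{align}
\rho(L_1(\xi,c))&<\rho(L_0(\xi,c))&&\text{if }c<\xi^2,\label{eq:w1}\\
\rho(L_1(0,c))&>\rho(L_0(0,c))&&\text{if }c>0.\label{eq:w2}
\end{align}
\end{lemma}

\begin{proof}
Call a convex open subset $U$ of the relative interior of $\Delta(\Omega)$ \emph{small} if there is $r>0$ such that, for all $P,Q\in U$, the points $Q\pm re$ are interior and $\rho(Q-re)<\rho(P)<\rho(Q+re)$. By Assumption~\ref{ass:mono}, every interior point lies in a small set. For $P,Q\in U$, there is a unique $h(P,Q)$ with $\rho(Q+h(P,Q)e)=\rho(P)$. The function $h$ is continuous, and whenever $Q+te$ is a lottery,
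\begin{equation}\label{eq:sign}
\operatorname{sign}\big(\rho(P)-\rho(Q+te)\big)=\operatorname{sign}\big(h(P,Q)-t\big).
\end{equation}

Suppose that $h$ is affine on $U\times U$ for every small $U$. Since $h(P,P)=0$, we have $h(P,Q)=u_U(P-Q)$ for a linear function $u_U$ on the directions of the simplex, and $u_U(e)=1$. Overlapping small sets give the same function. The interior is connected, so all $u_U$ equal one function $u$, which we extend linearly to $\mathbb{R}^\Omega$. By \eqref{eq:sign}, along any interior segment from $Q$ to $P$, the functional $\rho$ is locally strictly increasing, constant, or strictly decreasing, according to the sign of $u(P-Q)$. The same then holds on the whole segment. Hence $\rho=\varphi\circ u$ on the interior, with $\varphi$ continuous and strictly increasing. By continuity this extends to $\Delta(\Omega)$, which is a contradiction.

So for some small $U$, there is a segment $(P_x,Q_x)_{x\in[0,1]}$ in $U\times U$ on which $h(x)=h(P_x,Q_x)$ is not affine. Let $\bar h$ be $h$ minus its chord. Choose $\iota\in\{-1,1\}$ and $\kappa$ with $0<\kappa<\max\iota\bar h$. The function $\iota\bar h(x)+\kappa x^2$ is at most $\kappa$ at both endpoints, so it has a maximizer $x^*\in(0,1)$. Rearranging the inequality that expresses maximality gives an affine function $l$ with $l(x^*)=h(x^*)$ and
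\[
\iota\big(h(x)-l(x)\big)\le-\kappa(x-x^*)^2\qquad\text{for all }x\in[0,1].
\]
Fix a small $t>0$. Given $(\xi,c)$, put
\[
x=x^*+t\xi,\quad P=P_x,\quad Q=Q_x+\big(l(x)-\iota\kappa t^2c\big)e .
\]
Both $P$ and $Q$ are affine in $(\xi,c)$. They are lotteries for small $t$, because they are interior for $t=0$. By \eqref{eq:sign}, $\iota(\rho(P)-\rho(Q))$ has the sign of $\iota(h(x)-l(x))+\kappa t^2c$. This number is at most $\kappa t^2(c-\xi^2)$, with equality at $\xi=0$. Take $(L_1,L_0)=(P,Q)$ if $\iota=1$, and $(Q,P)$ otherwise.
\end{proof}

\subsection{Audited Forecasts}\label{sec:audit}

Let $\mathcal P$ be the set of laws of a random variable $Z\in[0,1]$. It is compact under $W_1$. Fix $v\in(0,1/20]$. A \emph{$v$-audit} is a finite list $(\theta_j,\Psi_j)_{j\le r}$ of points $\theta_j\in[0,1]$ and continuous functions $\Psi_j:\mathcal P\to\mathbb R$ with two properties:
\begin{enumerate}
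\item[(A1)] If $\Var_\nu Z\ge2v$, then $\Psi_j(\nu)>0$ for some $j$.
\item[(A2)] If $\Psi_j(\nu)\ge0$, then $|\E_\nu Z-\theta_j|<v^2$ and $\E_\nu(Z-\theta_j)^2>v$.
\end{enumerate}

An audit and two integers $K,M$ define a group of agents with an input $Y\in[0,1]$. \emph{Auditor} $j$ chooses $F_j\in\{0,1\}$, and we say that it objects when $F_j=1$. The \emph{forecaster} chooses $Z\in\{0,1/M,\dots,1\}$ and has the loss
\begin{equation}\label{eq:loss}
\ell(z)=z^2-2zY+K\sum_jF_j(z-\theta_j)^2 .
\end{equation}
Under a belief $\nu$ about $Z$, auditor $j$ gains $\Psi_j(\nu)$ by objecting. Thus, for any joint law of $(Y,Z,F)$, the regrets of the forecaster and of auditor $j$ are
\begin{gather*}
\E\Big[\E[\ell(Z)\,|\,Z]-\min_{z}\E[\ell(z)\,|\,Z]\Big],\\
\prob(F_j=0)\,\Psi_j(\nu_{j,0})_++\prob(F_j=1)\,\Psi_j(\nu_{j,1})_- ,
\end{gather*}
where $z$ ranges over the grid and $\nu_{j,b}$ is the law of $Z$ given $F_j=b$.

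By (A2), an objection pulls the forecast towards its own conditional mean. Objections therefore penalize variance while causing almost no bias.

\begin{lemma}\label{lem:average}
For every $v$-audit, there are $K$, $M$, and $\eps_0>0$ such that every joint law of $(Y,Z,F)$ with all regrets at most $\eps_0$ satisfies
\[
|\E Z-\E Y|\le5v\qquad\text{and}\qquad\Var Z\le2v .
\]
\end{lemma}

\begin{proof}
By compactness, there is $\beta>0$ such that $\max_j\Psi_j(\nu)\ge2\beta$ whenever $\Var_\nu Z\ge2v$, and $\Psi_j(\nu)\le-\beta$ whenever the conclusion of (A2) fails. Choose $\tau\in(0,1/2]$ so that every $\Psi_j$ changes by at most $\beta$ between laws at total variation distance at most $\tau$. Put $K=\lceil4/(v\tau)\rceil$ and $\Lambda=1+Kr$. Choose $M$ and $\eps_0$ with
\[
\Lambda\eps_0+\frac{\Lambda^2}{4M^2}\le\frac{v^2}{4},\qquad\frac{\Lambda\eps_0}{\beta}\le\frac v2 .
\]

\emph{The forecaster.} Let $G=Z-Y+K\sum_jF_j(Z-\theta_j)$. Given $Z=z$, the expected loss of $z'$ is $\lambda_z(z'-z^*)^2$ plus a constant. Here $\lambda_z\in[1,\Lambda]$, the point $z^*\in[0,1]$ is a weighted average of $\E[Y|Z=z]$ and the $\theta_j$, and $\E[G|Z=z]=\lambda_z(z-z^*)$. Some grid point is within $1/(2M)$ of $z^*$. So the regret given $Z=z$ is at least $\lambda_z(z-z^*)^2-\Lambda/(4M^2)$. Multiplying by $\Lambda$ and averaging gives $\E[\E[G|Z]^2]\le v^2/4$. Therefore,
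\begin{equation}\label{eq:foc}
|\E G|\le v/2,\qquad|\E[ZG]|\le v/2 .
\end{equation}

\emph{The auditors.} Let $p_j=\prob(F_j=1)$ and $p=\sum_jp_j$. Either $\nu_{j,1}$ satisfies the conclusion of (A2), or $p_j\le\eps_0/\beta$. In both cases,
\begin{equation}\label{eq:aud}
\begin{split}
|\E[F_j(Z-\theta_j)]|&\le v^2p_j+\eps_0/\beta,\\
\E[F_j(Z-\theta_j)^2]&\ge vp_j-\eps_0/\beta .
\end{split}
\end{equation}

\emph{Objections are rare.} Write $Z(Z-\theta_j)=(Z-\theta_j)^2+\theta_j(Z-\theta_j)$. Then \eqref{eq:foc} and \eqref{eq:aud} give
\[
\frac v2\ge\E[ZG]\ge-1+(v-v^2)Kp-v .
\]
Hence $Kp\le4/v$, and so $p\le\tau$.

\emph{The bias is small.} Again by \eqref{eq:foc} and \eqref{eq:aud},
\[
|\E Z-\E Y|\le\frac v2+v^2Kp+\frac v2\le5v .
\]

\emph{The variance is small.} Suppose that $\Var Z\ge2v$. Then some $\Psi_j$ is at least $2\beta$ at the law of $Z$. This law is within total variation $p_j\le\tau$ of $\nu_{j,0}$, so $\Psi_j(\nu_{j,0})\ge\beta$. Auditor $j$ then has regret at least $\beta/2>\eps_0$, which is a contradiction.
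\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{theo:dichotomy}]
Suppose first that $\rho=\varphi\circ u$. Bandit algorithms with no swap regret find an $\eta$-CE for $u$ with $\mathrm{poly}(N,A,1/\eta)$ samples and time \cite{bm,vlearning}. By Markov's inequality, the conditional gain in $u$ exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. Since $\varphi$ is bounded and uniformly continuous, a small constant $\eta$ gives an $\eps$-CE for $\rho$.

Now suppose that $\rho$ is not expected utility. Let $\delta\in(0,1/2]$ be a constant chosen below, and let $v=\delta^2/5$.

\emph{Realizing the auditors.} For $\theta\in[0,1]$, consider an agent whose action $b\in\{0,1\}$ yields the lottery $L_b(\xi,c)$ of Lemma~\ref{lem:window}, where
\[
\xi=Z-\theta,\qquad c=v^4\big((Z-\theta)^2-3v/2\big).
\]
Since $L_b$ is affine, a belief $\nu$ gives the lottery $L_b(\E_\nu\xi,\E_\nu c)$. Let $\Psi_\theta(\nu)$ be the value of action $1$ minus the value of action $0$. If $\Psi_\theta(\nu)\ge0$, then \eqref{eq:w1} gives $0\le(\E_\nu\xi)^2\le\E_\nu c<v^4$, which implies (A2). If $\Var_\nu Z\ge2v$ and $\theta=\E_\nu Z$, then \eqref{eq:w2} gives $\Psi_\theta(\nu)>0$. So the open sets $\{\Psi_\theta>0\}$ cover the compact set $\{\Var_\nu Z\ge2v\}$, and a finite subcover is a $v$-audit. Take $K,M,\eps_0$ and $\Lambda=1+Kr$ from Lemma~\ref{lem:average}.

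\emph{Realizing the forecaster.} The loss \eqref{eq:loss} lies in $[-1,\Lambda]$. Give the forecaster the prize $\top$ with probability $(\Lambda-\ell)/(\Lambda+1)$, and $\bot$ otherwise. The function $\chi(p)=\rho(\delta_\bot+pe)$ is continuous and strictly increasing, so $m_t=\min_p(\chi(p+t)-\chi(p))$ is positive for $t\in(0,1)$. If the regret \eqref{eq:regret} is at most $\eps$, then the regret in $\ell$ is at most $(\Lambda+1)(t+\eps/m_t)$. Choose $t$, and then $\eps\le\eps_0$, so that this is at most $\eps_0$.

\emph{The game.} Given $f:[0,1]^n\to[0,1]^m$ and $g:[0,1]^m\to[0,1]^n$, take $n+m$ copies of the group. Their forecasts form vectors $\mathbf Z\in[0,1]^n$ and $\mathbf Z'\in[0,1]^m$. The input of $Z'_j$ is $f_j(\mathbf Z)$, and the input of $Z_j$ is $g_j(\mathbf Z')$. No input depends on the group's own actions. There are $O(n+m)$ agents, each with a bounded number of actions. By Lemma~\ref{lem:average}, in every $\eps$-CE every group satisfies
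\begin{equation}\label{eq:key}
|\E Z-\E Y|\le\delta,\qquad\Var Z\le\delta^2 .
\end{equation}
Put $z=\E\mathbf Z$ and $z'=\E\mathbf Z'$. These depend only on the marginals.

\emph{Proof of (i).} Let $f$ be the map of a circuit, let $g$ be the identity, and let $\delta\le1/200$. By \eqref{eq:key}, we have $|z_j-z'_j|\le\delta$, $|z'_j-\E f_j(\mathbf Z)|\le\delta$, and $|\E f_j(\mathbf Z)-f_j(z)|\le10\delta$. Thus $\|z-f(z)\|_\infty\le0.06$, and \eqref{eq:decode} holds. Each agent is affected by a bounded number of others. The lotteries of the game come from a finite list that does not depend on the circuit. Since $\rho$ is uniformly continuous, we can replace them by fixed rational lotteries while changing every regret by at most $\eps/2$. After halving $\eps$, this is a polynomial-time reduction from Fact~\ref{fact:pc}.

\emph{Proof of (ii).} Let $f,g$ be as in Fact~\ref{fact:cc}. By \eqref{eq:key},
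\[
\|z'-f(z)\|\le\|z'-\E f(\mathbf Z)\|+L\E\|\mathbf Z-z\|\le(1+L)\delta,
\]
and likewise $\|z-g(z')\|\le(1+L)\delta$. Hence $\|z-g(f(z))\|\le(1+L)^2\delta$, which is at most $\eps_1/2$ for small $\delta$. Alice can simulate the groups of $\mathbf Z'$ and Bob the groups of $\mathbf Z$. At the end, Bob knows $z$ and announces it to sufficient precision with $O(n)$ bits. Since $N=O(n)$, Fact~\ref{fact:cc} gives the claim.

\emph{Proof of (iii).} Bob runs the algorithm. For each sample, he sends the joint action to Alice, and she returns the sampled prizes of her agents. This costs $O(N)$ bits per sample, so the bound in (ii) gives the claim.
\end{proof}

\subsection{Coarse Equilibria}

Many risk-neutral algorithms aim only at a coarse equilibrium. This notion also evaluates all randomness at once, as \eqref{eq:bellman} does. It does not avoid the lower bounds.

\begin{proposition}\label{prop:coarse}
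Let $\rho$ satisfy Assumption~\ref{ass:mono}. Suppose that it is not expected utility, and that on the interior of $\Delta(\Omega)$ it is twice continuously differentiable with $\partial_e\rho>0$. Then (i)--(iii) hold for coarse $\eps$-CE, on games in which a coarse $\eps$-CE exists.
\end{proposition}

\begin{proof}
Suppose that $\partial_d\rho/\partial_e\rho$ is constant for each direction $d$. These constants define a linear $u$ such that $\partial_d\rho$ has the sign of $u(d)$, and $\rho$ is expected utility as in Lemma~\ref{lem:window}. So for some $d$, the $C^1$ function $\phi=\partial_d\rho/\partial_e\rho$ is not constant. It is then strictly increasing along some interior segment $(P_x)_{x\in[0,1]}$.

Replace each group by $M$ agents with actions $a^j\in\{0,1\}$, and let its forecast be $Z=\frac1M\sum_ja^j$. Put $d_j=d-\phi(P_{j/M})e$. For a small $t>0$, give agent $j$ the lottery $P_Y+ta^jd_j$. Let $x=\E Y$ and $\lambda_j=\prob(a^j=1)$. Whatever the correlations, the agent's value is
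\[
\rho(P_x+t\lambda_jd_j)=\rho(P_x)+t\lambda_j\psi_j(x)+O(t^2),
\]
where $\psi_j(x)=\partial_e\rho(P_x)\,(\phi(P_x)-\phi(P_{j/M}))$. A deviation changes only $\lambda_j$. Kakutani's theorem gives a product law under which each $\lambda_j$ maximizes $\lambda_j\psi_j(x)$. Its regrets are $O(t^2)$, so a coarse $t^{3/2}$-CE exists.

The function $\psi_j$ has the sign of $x-j/M$, and it is bounded away from zero when $|x-j/M|\ge1/M$. So if all regrets are $O(t^{3/2})$, then all but two agents of the group play $a^j=\mathbf 1\{j/M\le x\}$ with probability $1-O(\sqrt t)$. Hence $\E|Z-x|\le3/M+O(\sqrt t)$. Choose $M$, and then $t$, so that this is at most $\delta^2$. This gives \eqref{eq:key}. Rounding the lotteries to precision $t^2$ affects neither conclusion, and the proofs of (i)--(iii) apply with $\eps=t^{3/2}$.
\end{proof}

\section{Hardness with Two CPT Agents}\label{sec:two}

We now turn to bimatrix games, where a risk-neutral CE solves a small linear program. Payoffs are deterministic, non-negative, and given in units of utility, so \eqref{eq:cpt} becomes $\rho(X)=\int_0^\infty w(\prob(X>x))\,dx$. This functional commutes with adding constants, is positively homogeneous, and is additive on comonotone random variables.

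\begin{assumption}\label{ass:w}
The weight $w$ is computable in polynomial time and is $C^3$ on $(0,1)$. Moreover, $\inf w'>0$, and $\kappa=w''/w'$ is not constant.
\end{assumption}

This holds for the Prelec weight with rational $\zeta\in(0,1)$, and for the Tversky--Kahneman weight with rational $\zeta\in[1/2,1)$. For the latter, $w'(p)$ has the sign of $\zeta+y-(1-\zeta)y^\zeta$ with $y=p/(1-p)$, which is positive because $y^\zeta\le1+y$. In both families, $w'$ tends to infinity at both endpoints. So $\inf w'>0$, and $\kappa$ cannot be constant.

\begin{theorem}\label{theo:two}(\textbf{Two agents})
Under Assumption~\ref{ass:w}, it is PPAD-hard to compute an $A^{-9}$-CE of a two-agent game with at most $A$ actions per agent and deterministic payoffs in $[0,3]$.
\end{theorem}

\begin{proof}
Let $\delta=1/200$ and $v=\delta^2/5$.

\emph{Step 1: a different audit.} For $\nu\in\mathcal P$, let $S_\nu(x)=\nu(Z>x)$ and $\Gini(\nu)=\int_0^1S_\nu(1-S_\nu)\,dx$. This is half the expected distance between two independent draws from $\nu$. For each $\nu_0$ with variance at least $2v$, let $\theta$ be its mean and put
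\[
\Psi(\nu)=\frac{v^4}{4}-\int_0^1(S_\nu-S_{\nu_0})^2\,dx .
\]
If $\Psi(\nu)\ge0$, then $W_1(\nu,\nu_0)\le v^2/2$, which implies (A2). Also $\Psi(\nu_0)>0$, so a finite subcover gives a $v$-audit. Expanding the square shows that
\begin{equation}\label{eq:gini}
\Psi(\nu)=\Gini(\nu)+\E_\nu\psi(Z),
\end{equation}
where $\psi(z)=v^4/4-\int_0^1S_{\nu_0}^2\,dx+\int_0^z(2S_{\nu_0}-1)\,dx$. Take $K,M,\eps_0$ from Lemma~\ref{lem:average}.

\emph{Step 2: nodes.} Given a circuit, arrange forecasters and auditors as in the proof of Theorem~\ref{theo:dichotomy}(i), using this audit. We call them \emph{nodes}. The \emph{sources} of a node are the boundedly many nodes that affect it. Agent 1 owns the $Z_j$ and the auditors of the $Z'_j$, and agent 2 owns the rest. So the sources of a node belong to the other agent. The loss of a forecaster is a sum $\sum_k\ell_k(z,b_k)$ over its sources $k$, where $b_k$ is the action of $k$ and $|\ell_k|\le C$ for a constant $C$.

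Add isolated nodes with one action until each agent owns $J$ nodes. Label each agent's nodes $1,\dots,J$, so that no node has the same label as one of its sources. The number $J$ is polynomial in the size of the circuit and exceeds a large constant. Constants in $O(\cdot)$ do not depend on the circuit.

\emph{Step 3: payoffs.} An action of an agent is a pair $(j,b)$ of a label and an action of that node. Agent 2 \emph{wins} if the two labels are equal, and agent 1 wins otherwise. The payoff of $(j,b)$ against $(k,b')$ is
\[
1+\mathbf 1\{\text{win}\}+J^{-7}\big(\alpha_{j,b}+\lambda_{j,b}\Phi_{j,b}(k,b')\big),
\]
where $\Phi\in[0,1]$, $\lambda\ge0$, and $|\alpha|,\lambda=O(J^2)$ are defined next. Isolated nodes have $\alpha=\lambda=0$.

Fix rationals $\pi_0,\pi_1\in(0,1)$ with $2d:=\kappa(\pi_0)-\kappa(\pi_1)>0$. Put $\bar\pi_i=\lfloor\pi_iJ\rfloor/J$ and $D_i=w(\bar\pi_i+1/J)-w(\bar\pi_i)=\Theta(1/J)$. An objection has type $i=1$, and every other action has type $i=0$. On labels $k$ that are not sources of $j$, let $\Phi_{j,b}(k,\cdot)$ be constantly $0$ or $1$. It is $1$ on exactly $\lfloor\pi_iJ\rfloor$ of these labels, and at $k=j$ it equals $\mathbf 1\{\text{win}\}$. On sources, we use the following values.
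\begin{itemize}
\item For a forecaster playing $z$, let $\Phi=\frac12-\ell_k(z,b')/(2C)$, $\lambda=2C/D_0$, and $\alpha=0$.
\item For an auditor playing $b$ against the forecast $z$, let $\Phi=\frac14+\frac z2+b\,d\,\psi(z)/(2J)$, $\lambda=2J/(dD_b)$, and $\alpha=-\lambda w(\bar\pi_b)$.
\end{itemize}
The choice at $k=j$ makes $\Phi$ comonotone with $\mathbf 1\{\text{win}\}$. So under a belief $q$, the value of $(j,b)$ is
\begin{equation}\label{eq:split}
1+w(q(\text{win}))+J^{-7}U_{j,b}(q),
\end{equation}
where $U_{j,b}(q)=\alpha_{j,b}+\lambda_{j,b}\int_0^1w(q(\Phi_{j,b}>x))\,dx=O(J^2)$.

Call $q$ \emph{flat} if the opponent's label is uniform under $q$. For flat $q$ and $x\in(0,1)$, we have $q(\Phi>x)=\bar\pi_i+S/J$, where $S$ is the sum of $q(\Phi>x\,|\,k)$ over the sources $k$. For bounded $S$, Taylor's theorem gives
\[
\frac{w(\bar\pi_i+S/J)-w(\bar\pi_i)}{D_i}=S-\frac{\kappa(\pi_i)}{2J}S(1-S)+O(J^{-2}).
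\]
We integrate over $x$. For a forecaster, this yields
\begin{equation}\label{eq:flat1}
U_{j,z}(q)=\text{const}-\sum_k\E_q[\ell_k(z,b')\,|\,k]+O(1/J),
\end{equation}
with a constant that does not depend on $z$. For an auditor, let $\nu$ be the law of $Z$ given the label of its forecaster. Under $\nu$, the law of $\Phi_{j,b}$ has Gini value $\Gini(\nu)/2+O(1/J)$. Thus
\[
U_{j,b}(q)=\frac{2J}{d}\E_\nu\Phi_{j,b}-\frac{\kappa(\pi_b)}{2d}\Gini(\nu)+O(1/J),
\]
and by \eqref{eq:gini},
\begin{equation}\label{eq:flat2}
U_{j,1}(q)-U_{j,0}(q)=\Psi_j(\nu)+O(1/J).
\end{equation}

\emph{Step 4: beliefs are almost flat.} Let $\mu$ have regrets $O(J^{-9})$. Let $q^1,q^2$ be the beliefs of the two agents given their recommendations, and let $p$ be the probability that the labels are equal. Agent 2 can move to the opponent's most likely label, and agent 1 to the opponent's least likely label. By \eqref{eq:split} and $\inf w'>0$,
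\[
\E\max_kq^2(k)-O(J^{-5})\le p\le\E\min_kq^1(k)+O(J^{-5}).
\]
The maximum is always at least $1/J$ and the minimum is at most $1/J$. So both are within $O(J^{-5})$ of $1/J$ on average, and for both agents,
\begin{equation}\label{eq:unif}
\E\sum_k|q(k)-1/J|=O(J^{-4}).
\end{equation}
In particular, each label has probability $1/J+O(J^{-4})$.

Let $\tilde q$ be the flat belief with the same conditional laws as $q$ given each label, chosen arbitrarily where $q(k)=0$. The numbers $\tilde q(\Phi>x)$ lie in a fixed compact subset of $(0,1)$. For $y$ in that subset and any $y'\in[0,1]$, we have $|w(y')-w(y)|=O(|y'-y|)$. Hence $|U(q)-U(\tilde q)|=O(J^2)\TV(q,\tilde q)$. Deviations that keep the label do not change $q(\text{win})$. So \eqref{eq:split} and \eqref{eq:unif} give
\begin{equation}\label{eq:noderegret}
\E\Big[\max_{b''}U_{j,b''}(\tilde q)-U_{j,b}(\tilde q)\Big]=O(J^{-2}).
\end{equation}
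Conditionally on any one label $j$, this expectation is $O(1/J)$.

\emph{Step 5: decoding.} Let $\mu_j$ be the law of a node's action given that its label is played. For nodes $j,k$ of different agents, let $\mu_{j\to k}$ be the law of $(b,b')$ when $b\sim\mu_j$ and $b'\sim\tilde q(\cdot\,|\,k)$, with $q$ the belief at $(j,b)$. Its $\ell_1$ distance from the measure $J^2\mu((j,\cdot),(k,\cdot))$ is
\[
\sum_b\mu(j,b)\,\big|1/\mu(j)-J^2q(k)\big|=O(J^{-2}),
\]
by \eqref{eq:unif}. So $\mu_{j\to k}$ and $\mu_{k\to j}$ describe the same pair up to an error $O(J^{-2})$.

Fix a forecaster $k$. Draw $Z\sim\mu_k$, and then draw its sources $j$ independently given $Z$, according to $\mu_{k\to j}$. In this joint law, the regret of the forecaster is $O(1/J)$, by \eqref{eq:flat1} and \eqref{eq:noderegret}. By \eqref{eq:flat2} and \eqref{eq:noderegret}, each of its auditors has regret $O(1/J)$ under $\mu_{j\to k}$. This regret is one of finitely many fixed continuous functions of the pair law. So it also tends to zero under $\mu_{k\to j}$, uniformly as $J\to\infty$.

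Once $J$ exceeds a constant, all these regrets are at most $\eps_0/2$, and Lemma~\ref{lem:average} gives \eqref{eq:key}. The input $Y$ is a sum of at most two bounded functions of single forecasts, whose laws are within $O(J^{-2})$ of the corresponding $\mu_j$. As in Theorem~\ref{theo:dichotomy}(i), the means $z$ of the forecasts satisfy $\|z-f(z)\|_\infty\le0.06+O(J^{-2})$, so \eqref{eq:decode} holds.

It remains to make the payoffs rational. Replace $d$ and the finitely many values of $\psi$ and $\ell_k$ by fixed rationals, close enough to change the regrets of the nodes by at most $\eps_0/2$. Then round all payoffs to precision $J^{-10}$, which changes every value by at most $J^{-10}$. Since $A\ge J$, an $A^{-9}$-CE of the resulting game has regrets $O(J^{-9})$ before rounding, as Step 4 requires.
\end{proof}

\section{Distributed Mediated Actor-Critic}\label{sec:ac}

In the lower bounds, an auditor who is told not to object must pool all situations in which it receives that recommendation. A mediator with more signals can keep those situations apart. Algorithm~\ref{alg:main} learns such signals. Agents may now have different preferences.

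\begin{assumption}\label{ass:holder}
There are constants $B,C,\alpha>0$ such that, for every agent and all laws $\nu,\nu'$ on $[-B,B]$, we have $|\rho_i(\nu)|\le B$, $R_{\max}+\gamma|\rho_i(\nu)|\le B$, and $|\rho_i(\nu)-\rho_i(\nu')|\le C\,W_1(\nu,\nu')^\alpha$.
\end{assumption}

CPT with power utilities and Tversky--Kahneman weights satisfies this. The bounds hold for large $B$ because the utilities are sublinear. The last condition follows from Jensen's inequality because $w^\pm$ and $u^\pm$ are H\"older continuous. We consider two classes of games:
\begin{enumerate}
\item[(I)] The number of actions $A$ is constant. Rewards and transitions are arbitrary.
\item[(II)] The law of $(R^i,s')$ depends on $a^{-i}$ only through an aggregate that takes at most $D$ values. Agent $i$ observes this aggregate, and can sample at any of its values. Every two-agent game with observed actions is of this kind, with $D=A$.
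\end{enumerate}

\begin{theorem}\label{theo:learn}(\textbf{Learning mediated equilibria})
Let Assumption~\ref{ass:holder} hold. With probability at least $1-p$, Algorithm~\ref{alg:main} returns a policy $\pi$ and tables $\hat V$ such that, for all $(h,s)$, $\pi_h(\cdot|s)$ is a mediated $\eps$-CE of the stage game defined by $\hat V_{h+1}$, and $\hat V$ satisfies \eqref{eq:bellman} up to $\eps$. The number of samples, arithmetic operations, and evaluations of $\rho_i$ is polynomial in $N$, $|S|$, $H$, $1/\eps$, and $\log(1/p)$, and in case (II) also in $A$ and $D$.

If in addition $\gamma|\rho_i(X)-\rho_i(X')|\le\|X-X'\|_\infty$ for all $i,X,X'$, then $\pi$ is a Markov perfect mediated $2H\eps$-CE.
\end{theorem}

The additional condition makes the Bellman operator non-expansive, and plays the role of the contraction condition in \cite{lin,ghaemi}. Throughout the proof, choose $\delta\in(0,1]$, polynomially small in $\eps$, so that $W_1\le4B\delta$ changes every $\rho_i$ by at most $\eps/8$. Put $\eta=\eps\delta/(4B)$.

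\begin{algorithm}[tb]
\caption{Distributed Mediated Actor-Critic}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\hat V^i_{H+1}=0$ for every agent $i$.
\FOR{$h=H,\dots,1$ and $s\in S$}
\FOR{$t=1,\dots,T$}
\STATE \textbf{Actor:} each agent chooses a mixed action $p^i_t$.
\STATE \textbf{Critic:} each agent estimates its return laws for any new contexts (Section~\ref{sec:critic}).
\STATE Each agent updates its certificate (Section~\ref{sec:actor}).
\ENDFOR
\STATE \textbf{Policy} $\pi_h(\cdot|s)$: draw $t$ uniformly, draw $a^i\sim p^i_t$ independently, and send the signals \eqref{eq:signal}. The agents are not told $t$.
\STATE Let $\hat V^i_h(s)$ be $\rho_i$ of the empirical law of $n$ fresh returns under $\pi_h(\cdot|s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of the Critic}\label{sec:critic}

Fix $(h,s)$ and an agent $i$. By Assumption~\ref{ass:holder}, all returns $R^i+\gamma\hat V^i_{h+1}(s')$ lie in $[-B,B]$. The \emph{context} $y$ of the agent is the round $t$ in case (I), and the aggregate in case (II). Let $L(b,y)$ be the law of the return of action $b$ in context $y$. In case (I), this means playing $b$ against $p^{-i}_t$. In both cases, conditionally on $(a^i,y)$ under $\pi_h(\cdot|s)$, a deviation to $b$ has the return law $L(b,y)$.

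The critic replaces each $L(b,y)$ by the empirical law $\hat L(b,y)$ of $n$ fresh samples, as in \cite{jie}. In case (I), the agents take turns, and the others keep sampling from their current mixed actions. By the Dvoretzky--Kiefer--Wolfowitz inequality, an empirical law is within $2B\delta$ of its target in $W_1$, except with probability $2e^{-2n\delta^2}$. So for polynomial $n$, with probability at least $1-p/2$, this holds for all estimates in the algorithm. We work on this event. In particular, $\hat V$ satisfies \eqref{eq:bellman} up to $\eps/8$.

Under the additional condition, backward induction gives $\|\hat V^i_{h+1}-V^i_{h+1}\|_\infty\le(H-h)\eps$. Replacing $\hat V_{h+1}$ by $V_{h+1}$ then changes every value in the stage game by at most $(H-1)\eps$, and every regret by at most twice as much. So the second statement of Theorem~\ref{theo:learn} follows from the first.

\subsection{Convergence of the Actor}\label{sec:actor}

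For a law $q$ on contexts, let $\hat L(b,q)=\sum_yq(y)\hat L(b,y)$. Call $b$ \emph{good} for $q$ if it maximizes $\rho_i(\hat L(\cdot,q))$ up to $\eps/4$. Let $P$ be the law of $(a^i,y)$ under the policy. A \emph{certificate} is a list of triples $(\lambda_k,b_k,q_k)$, with $\lambda_k\ge0$ and $b_k$ good for $q_k$, such that
\[
P'=\sum_k\lambda_k\,\delta_{b_k}\otimes q_k\quad\text{satisfies}\quad\|P-P'\|_1\le\eta .
\]
Given $(a^i,y)$, the mediator sends the signal $k$ with probability
\begin{equation}\label{eq:signal}
\lambda_k\mathbf 1\{b_k=a^i\}\,q_k(y)/P'(a^i,y).
\end{equation}
If $P'(a^i,y)=0$, it sends only $a^i$. Signals do not alter the joint action, so the agents can be treated separately.

\begin{proof}[Proof of Theorem~\ref{theo:learn}]
\emph{A certificate suffices.} By \eqref{eq:signal},
\[
\prob(\text{no index is sent})+\sum_k\|\prob(k,\cdot)-\lambda_kq_k\|_1=\|P-P'\|_1\le\eta .
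\]
The $k$-th summand is at least $|\prob(k)-\lambda_k|$. By the triangle inequality, it is therefore also at least $\prob(k)\TV(\prob(\cdot|k),q_k)$. So with probability at least $1-\eta/\delta$, the agent receives an index $k$ whose posterior on contexts is within $\delta$ of $q_k$. For such $k$, the true return law of every action $b$ is within $4B\delta$ of $\hat L(b,q_k)$ in $W_1$, and a deviation gains at most $\eps/4+2\eps/8$. The regret is thus at most $\eps/2+2B\eta/\delta=\eps$.

\emph{The actor in case (I).} Let $M=\lceil4A/\eta^2\rceil$, and let $\mathcal X$ be the set of mixed actions whose entries are multiples of $1/M$. Take $T=\lceil2(M+1)^A/\eta\rceil\ge2|\mathcal X|/\eta$. For a mixed action $z$, let $\beta_z(x)$ be the probability that $M$ independent draws from $z$ have the empirical law $x$. Then
\begin{equation}\label{eq:bern}
\sum_x\beta_z(x)\|x-z\|_1\le\sqrt{A/M}\le\eta/2 .
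\end{equation}

Each $x\in\mathcal X$ has a stock $m(x)$, which is initially zero. In round $t$, the agent plays some $p_t=x$ with $m(x)=0$, and then sets $m(x)=1$ and $t(x)=t$. If all stocks are now positive, it makes a withdrawal as follows.

Let $q_z=\sum_x\beta_z(x)\delta_{t(x)}$. The agent finds $z$ such that every action in its support is good for $q_z$. By Kakutani's theorem, some $z$ is supported on exact best replies to $q_z$. Moving $z$ by $\delta/M$ in $\ell_1$, without enlarging its support, moves $q_z$ by at most $\delta$ in total variation and keeps the support good. So a search over $(AM/\delta)^{O(A)}$ grid points succeeds. The agent then subtracts $\lambda\beta_z(x)$ from every $m(x)$, with the largest $\lambda$ that keeps all stocks non-negative. It appends $(\lambda z(b)/T,b,q_z)$ to its list for each $b$ in the support of $z$. Some stock is now zero, so the next round is well defined.

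We have $P=\frac1T\sum_tp_t\otimes\delta_t$, and the unit stock created in each round is either withdrawn or left at the end. A withdrawal accounts for the part $\frac\lambda T\sum_x\beta_z(x)\,x\otimes\delta_{t(x)}$ of $P$. It adds the same measure to $P'$, with the mixed action $x$ replaced by $z$. The numbers $\lambda$ sum to at most $T$, and the final stocks sum to at most $|\mathcal X|$. By \eqref{eq:bern}, $\|P-P'\|_1\le\eta/2+|\mathcal X|/T\le\eta$.

\emph{The actor in case (II).} We follow \cite{bs}. The agent keeps a matrix $Q_t$ indexed by actions and aggregates, with $Q_0=0$. In round $t$, it computes an approximate saddle point $(p_t,q_t)$ of $Q_{t-1}$, such that
\[
(p_t^\top Q_{t-1})_y\le(Q_{t-1}q_t)_b+1\qquad\text{for all }b,y .
\]
The entries are at most $T$ in absolute value, so multiplicative weights finds such a pair in polynomial time. The agent picks $b_t$ good for $q_t$, appends $(1/T,b_t,q_t)$ to its list, plays $p_t$, and observes the aggregate $y_t$. It then sets
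\[
Q_t=Q_{t-1}+p_t\otimes\delta_{y_t}-\delta_{b_t}\otimes q_t .
\]
The increment has squared Frobenius norm at most $2$, and inner product at most $1$ with $Q_{t-1}$. Hence $\|Q_T\|_F^2\le4T$, and
\[
\Big\|\frac1T\sum_tp_t\otimes\delta_{y_t}-P'\Big\|_1\le2\sqrt{AD/T}.
\]
The law $P$ is obtained from the average on the left by replacing each $\delta_{y_t}$ with its conditional expectation given the mixed actions of round $t$ and the past. By Azuma's inequality, this changes a given entry by more than $\eta/(2AD)$ with probability at most $2\exp(-T\eta^2/(8A^2D^2))$. So for polynomial $T$, all lists in the algorithm are certificates with probability at least $1-p/2$.
\end{proof}

\begin{remark}{(\emph{The cost of direct recommendations})}
Take CPT with Tversky--Kahneman weights. The games in Theorem~\ref{theo:dichotomy} belong to class (I). A mediated $\eps$-CE of these games takes $\mathrm{poly}(N)$ samples, whereas an $\eps$-CE takes $2^{\Omega(N)}$. The games in Theorem~\ref{theo:two} belong to class (II). A mediated $A^{-9}$-CE of these games takes polynomial time, whereas an $A^{-9}$-CE is PPAD-hard. Our policies depend on $h$, which is needed in general, since stationary equilibria are PPAD-hard even for risk-neutral agents \cite{dgz}.
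\end{remark}

\section{Numerical Example}

The mechanism of Lemma~\ref{lem:window} can be checked by hand. Take the prizes $0,1,2$, linear utility, and $w(p)=p^2$. A lottery with $p_j=\prob(X\ge j)$ has the value $p_1^2+p_2^2$. Define $(p_1,p_2)$ by
\begin{align*}
L_0(\xi,c)&=\Big(\frac45-\frac{3\xi}{50},\ \frac35+\frac{4\xi}{50}\Big),\\
L_1(\xi,c)&=\Big(1+\frac c{300}\Big)\Big(\frac45,\ \frac35\Big).
\end{align*}
The values are $1+\xi^2/100$ and $(1+c/300)^2$, so \eqref{eq:w1} and \eqref{eq:w2} hold. For $c=1/2$, action $1$ is worth about $1.0033$. Action $0$ is worth $1.01$ if the agent knows that $\xi=1$, and also if it knows that $\xi=-1$. It is worth only $1$ if the two cases are equally likely. A mediator that always says ``play $0$'' is therefore disobeyed, while a mediator that also reveals $\xi$ is obeyed.

\section{Conclusion and Future Works}

Among continuous and monotone preferences, the independence axiom is necessary and sufficient for correlated equilibria to be learnable from a subexponential number of samples. Unless PPAD has polynomial-time algorithms, it is also necessary and sufficient for their efficient computation in network games. An efficient general method for CPT agents must therefore restrict the game, as \cite{ghaemi} does, or change the solution concept, as our algorithm does.

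Our lower bounds are worst-case statements. The constants $\eps$ and $k$ come from compactness, and it would be useful to relate them to the size of the distortion. Three further questions remain open. The first is whether the dichotomy holds with two agents for all preferences, since Theorem~\ref{theo:two} uses smooth rank-dependent weights. The second is whether mediated equilibria can be learned in time polynomial in $N$, $A$, and $1/\eps$ together, without aggregative structure. The third is how many signals per action are needed for tractability.

\end{document}
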